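\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The Exposure Cost of Convex Reconstruction\\ in Compressive Fourier Transform Interferometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structured illumination reduces the light received by a specimen in Fourier Transform Interferometry (FTI). The scheme of Moshtaghpour \emph{et al.} draws the illuminated mirror positions from a density that decays away from the origin, and reconstructs the hyperspectral volume by $\ell_1$ minimization in a Haar basis. We determine how far each of these two choices can be improved. For $P$ pixels and a large number $N$ of spectral samples, we study uniform recovery of a class of complex volumes that contains every support identifiable with $k\le N/8$ flashes per pixel. Up to powers of $\log(NP)$, we prove three sharp results. \emph{(i)} The $\ell_1$ norm needs $k\min\{P,N/k\}^{1/2}$ flashes per pixel, even with the best illumination pattern. \emph{(ii)} Under independent, spatially uniform sampling from any decaying density, and for $k\gtrsim\log N$, every convex function of the coefficient magnitudes needs $k\min\{P^{1/3},(N/k)^{1/4}\}$ flashes per pixel. The original density attains this bound with an explicit weighted $\ell_1$ norm. \emph{(iii)} A random spiked density, whose expectation is the original one, lets a weighted $\ell_1$ norm succeed with $k$ flashes per pixel, which no method can improve.
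\end{abstract}

\section{Introduction}

A HyperSpectral (HS) volume assigns a spectrum to each pixel of an image. In fluorescence microscopy, these spectra tell the dyes of a specimen apart. Fourier Transform Interferometry (FTI) measures them indirectly: each position of a moving mirror, or Optical Path Difference (OPD), gives one Fourier coefficient of the spectrum at every illuminated pixel. Every flash also bleaches the dyes, so the number of flashes per pixel, which we call the \emph{exposure}, should be small.

Moshtaghpour, Jacques, Cambareri, Antoine and Roblin~\cite{source} proposed two Compressive Sensing (CS) schemes for this purpose. Coded Illumination (CI-FTI) lights all pixels at the same few OPD values. Structured Illumination (SI-FTI) lets these values vary from pixel to pixel. Both use Variable Density Sampling (VDS), with a density that decays like the inverse of the OPD, and both reconstruct by $\ell_1$ minimization.

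For SI-FTI, \cite[Thm.~3]{source} recovers all volumes with $K$ nonzero Haar coefficients from an exposure of order $K$, up to logarithms. This is sharp, because all $K$ coefficients may describe the same four pixels. But $K$ counts the coefficients of the whole volume, while the exposure is paid at each pixel. When the coefficients are spread over the image, the guarantee can exceed the number of unknowns by a factor comparable to the number of pixels. We determine how much of this factor can be removed, and what has to change to remove it.

\subsection{Contributions}

Let $P$ be the number of pixels and $N$ the number of spectral samples. We consider the class $\Sigma_k$ of volumes in which a spatial wavelet covering $q$ pixels carries at most $kq$ spectral coefficients. This class contains every support that some pattern with at most $k$ flashes at each pixel could identify, even if the support were known. We ask: \emph{(i)} what exposure does the $\ell_1$ norm need to recover all of $\Sigma_k$; \emph{(ii)} how much is gained by changing the regularizer; and \emph{(iii)} how much is gained by also changing the density? The answers involve
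\begin{equation}\label{eq:rho}
\rho_0:=\min\{P,N/k\},\qquad \rho_1:=\rho_0^{1/2},\qquad \rho_2:=\min\{P^{1/3},(N/k)^{1/4}\}.
\end{equation}
They hold for complex volumes, large $N$ and $k\le N/8$. Here and in Table~\ref{tab}, we state them up to powers of $\log(NP)$.
\medskip

\noindent\emph{(i) The cost of the $\ell_1$ norm.} Every illumination pattern needs exposure $k\rho_1$, and the random pattern of~\cite{source} attains it (Thm.~\ref{thm:l1}).
\medskip

\noindent\emph{(ii) The cost of a decaying density.} This is our main lower bound. Suppose that $k\gtrsim\log N$, and that flashes are drawn independently, uniformly in space, from any OPD density with $p(l)\le2/|l|$. Then every convex regularizer that depends only on the coefficient magnitudes needs exposure $k\rho_2$, even if it is chosen after seeing the pattern. An explicit weighted $\ell_1$ norm attains this bound with the density of~\cite{source} (Thm.~\ref{thm:convex}).
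\medskip

\noindent\emph{(iii) A density without polynomial loss.} We construct a random density whose expectation is the density of~\cite{source}. With independent, spatially uniform flashes drawn from it, a weighted $\ell_1$ norm recovers $\Sigma_k$ at the optimal exposure $k$ (Thm.~\ref{thm:spiked}). For these regularizers, a rough density is thus polynomially better than all decaying ones.
\medskip

The upper bounds of the three theorems are stable under noise and imperfect sparsity, with the error measured in the norm being minimized.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Illumination}&\textbf{$\ell_1$ norm}&\textbf{Best convex function of the magnitudes}\\ \hline
CI-FTI, best pattern&$\rho_0$&$\rho_0$\\
SI-FTI, density of~\cite{source}&$\rho_1$&$\rho_2$\\
SI-FTI, best decaying density&$\rho_1$&$\rho_2$\\
SI-FTI, best pattern&$\rho_1$&$1$\\ \hline
\end{tabular}
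\caption{Exposure necessary and sufficient to recover $\Sigma_k$, divided by $k$, up to powers of $\log(NP)$, for $\log N\lesssim k\le N/8$. When $N/k\ge P^{4/3}$, the four values are $P$, $P^{1/2}$, $P^{1/3}$ and $1$.}
\label{tab}
\end{table}

\subsection{Related works}

The density in~\cite{source} comes from the local coherence rule of Krahmer and Ward~\cite{KW}. A multilevel variant for CI-FTI appears in~\cite{MJ}. Improved restricted isometry estimates~\cite{Bourgain,HR,BIK} reduce the logarithms in such guarantees, but do not affect the powers studied here. The necessity of the factor $P$ under plain sparsity is the block diagonal obstruction noted by Eftekhari \emph{et al.}~\cite{EYRW}.

Our class is an instance of sparsity in levels~\cite{AHPR,LA}, with one level for each spatial wavelet. The closest recovery results are the support-dependent ones. The condition of Boyer, Bigot and Weiss~\cite{BBW} already leads to the factor $\rho_1$ as a sufficient condition for one fixed volume. Thm.~\ref{thm:l1} adds uniformity, and necessity for all patterns. Adcock, Boyer and Brugiapaglia~\cite{ABB} reach oracle-type rates for a fixed support with random signs. Rem.~\ref{rem:signs} shows that this assumption cannot be dropped. The weights of Thm.~\ref{thm:spiked} follow the sup-norm rule of Rauhut and Ward~\cite{RW}. Their sparsity budget is summed over the whole image, and so it does not remove the factor $P$ on $\Sigma_k$.

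Restricted isometry conditions for convex decoders are known to deteriorate with the number and imbalance of the levels~\cite{BH,ABK}. Traonmilin, Gribonval and Vaiter~\cite{TGV} optimize regularizers with respect to such conditions. These results concern the worst matrix with a given isometry constant, whereas we bound the number of samples of a given instrument. Polynomial losses of convex methods are also known for simultaneously sparse and low-rank matrices~\cite{Oymak,KSJ}. There they occur even for Gaussian measurements. Here the loss disappears when the density is changed. We know of no earlier counterpart of Thm.~\ref{thm:convex} or Thm.~\ref{thm:spiked}.

We borrow two ideas. Dirac combs are the classical extremal signals for Fourier sampling~\cite{DS}. Maurey's empirical method was applied to such sampling in~\cite{RV}, and combined with the counting of level sets in~\cite{Bourgain,HR}. Our upper bounds localize that argument in space.

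\subsection{Paper Organization}

Sec.~\ref{sec:prelim} recalls the tools we use. Secs.~\ref{sec:model} and~\ref{sec:sparse} define the acquisition and sparsity models. Secs.~\ref{sec:l1}, \ref{sec:decay} and~\ref{sec:spiked} answer the three questions in order, and Sec.~\ref{sec:concl} concludes. The two longer proofs are in the appendices.

\subsection{Notations}

Our $N$ and $P$ are the $N_\xi$ and $N_{\rm p}$ of~\cite{source}. Throughout, $N$ is a power of two larger than a suitable absolute constant, $P=4^L$ with $L\ge1$, and $k$ is a power of two with $1\le k\le N/8$. We put $\Lambda:=\log(NP)$ and $\Lambda_\xi:=\log N$. Pixels are indexed by $j$, and OPD values by $l\in\{-N/2+1,\dots,N/2\}$. We write $\|\cdot\|$ for the Euclidean norm and $u_S$ for the restriction of $u$ to $S$. For a probability mass function (pmf) $p$, $\|g\|_{L_2(p)}^2:=\sum_lp(l)|g(l)|^2$. The letter $C$ denotes absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

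\section{Preliminaries on Compressive Sensing}\label{sec:prelim}

\subsection{Variable Density Sampling of One Spectrum}

Let $F$ and $\Psi_{\rm 1D}$ be the Fourier and Haar bases of $\bb C^N$. The density of~\cite{source} is $p_0(l):=C_N\min\{1,1/|l|\}$. By \cite[Prop.~4]{source}, $C_N^{-1}\le4+2\log(N/2)$ and $|(F^*\Psi_{\rm 1D})_{l,t}|^2\le2\min\{1,1/|l|\}$. Hence the matrix $T_{l,t}:=p_0(l)^{-1/2}(F^*\Psi_{\rm 1D})_{l,t}$ satisfies
\begin{equation}\label{eq:T}
\|Tu\|_{L_2(p_0)}=\|u\|,\qquad \|Tu\|_\infty\le\kappa\|u\|_1,\qquad\kappa^2:=8+4\log(N/2)\lesssim\Lambda .
\end{equation}
The following consequence is standard.

\begin{proposition}\label{prop:1d}
Let $K\ge1$ be an integer. Let $\Gamma$ consist of $\lceil K\Lambda^6\rceil$ independent draws from $p_0$, with empirical pmf $p_\Gamma$. With probability at least $1-(NP)^{-2}$,
\begin{equation}\label{eq:1d}
\|u_S\|_1\le\tfrac18\|u\|_1+2\sqrt K\,\|Tu\|_{L_2(p_\Gamma)}\qquad\text{for all }u\in\bb C^N,\ |S|\le K.
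\end{equation}
\end{proposition}
\begin{proof}
By~\eqref{eq:T}, the columns of $T$ form an orthonormal system bounded by $\kappa$. By \cite[Thm.~12.32]{FR}, $C\kappa^2K'\Lambda^4$ draws give a restricted isometry constant $\delta_{K'}\le1/10$ with the stated probability. Take $K'=\min\{2K,N\}$. If $2K\le N$, \cite[Thm.~6.13]{FR} gives $\|u_S\|\le\|u\|_1/(8\sqrt K)+2\|Tu\|_{L_2(p_\Gamma)}$. Otherwise $\|u\|\le2\|Tu\|_{L_2(p_\Gamma)}$ for all $u$. In both cases, use $\|u_S\|_1\le\sqrt K\|u_S\|$.
\end{proof}

\subsection{Concentration Inequalities}

Let $Y$ be a sum of independent $[0,1]$-valued variables, and let $X_i$ be independent centered complex variables with $|X_i|\le c_i$. We use the Chernoff and Hoeffding inequalities in the forms
\begin{equation}\label{eq:conc}
\bb P[Y>2\,\bb EY+t]\le e^{-t},\qquad \bb P\Big[\big|\textstyle\sum_iX_i\big|^2>4t\sum_ic_i^2\Big]\le4e^{-t}.
\end{equation}

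\section{Acquisition Model in Compressive FTI}\label{sec:model}

\subsection{Discrete Sensing Model}

We use the basis $\Psi_{\rm 2D}\otimes\Psi_{\rm 1D}$ of~\cite{source}, where $\Psi_{\rm 2D}$ is the isotropic Haar basis. Each spatial \emph{atom} has the form $\psi=\chi_\psi/\sqrt{|\psi|}$, where $\chi_\psi=\pm1$ on a dyadic square of $|\psi|\ge4$ pixels and $\chi_\psi=0$ elsewhere. Each such square carries three mean-zero atoms, which are constant on its quadrants. The whole image also carries the constant atom. A pixel thus meets $J:=3L+1\lesssim\Lambda$ atoms. A dyadic square of four pixels is called a \emph{block}.

A volume is given by its coefficients $s=(s_\psi)_\psi$, with $s_\psi\in\bb C^N$. As in the reconstruction programs of~\cite{source}, we impose no realness, symmetry or positivity. We write $u_\psi:=s_\psi/\sqrt{|\psi|}$. The interferogram $Z_j$ at pixel $j$, preconditioned by $p_0^{-1/2}$, satisfies
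\begin{equation}\label{eq:Z}
Z_j=\sum_\psi\chi_\psi(j)\,Tu_\psi,\qquad Tu_\psi=\frac1{|\psi|}\sum_j\chi_\psi(j)Z_j .
\end{equation}

A \emph{pattern} $\Omega$ is a multiset of $M$ flashes $(j,l)$, and its exposure is $m:=M/P$. The sensing matrix is $A_\Omega s:=m^{-1/2}(Z_j(l))_{(j,l)\in\Omega}$. The preconditioning does not affect its kernel. In CI-FTI, every pixel has the same $m$ OPD values. We say that $\Omega$ is \emph{drawn from $p$} if its flashes are independent, each equal to $(j,l)$ with probability $p(l)/P$. The SI-FTI pattern of~\cite{source} is drawn from $p_0$.

\subsection{Convex Reconstruction}

Given $y$ with $\|y-A_\Omega s\|\le\varepsilon$, we consider
\begin{equation}\label{eq:prog}
\hat s\in\operatorname*{arg\,min}_z f(z)\quad\text{s.t.}\quad\|y-A_\Omega z\|\le\varepsilon .
\end{equation}
We say that $f$ \emph{recovers} a set $\Sigma$ if, for $\varepsilon=0$, each $s\in\Sigma$ is the unique minimizer.

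\begin{definition}
An absolute regularizer is a convex function $f:\bb C^{NP}\to\bb R$ that depends only on the magnitudes of the entries.
\end{definition}

Examples are weighted and sorted $\ell_1$ norms, mixed norms with possibly overlapping groups, and the elastic net. Such an $f$ is monotone. Indeed, if $|z|\le|z'|$ entrywise, then $z$ is a convex combination of vectors with the magnitudes of $z'$, so $f(z)\le f(z')$. Our upper bounds use the norms
\[
\|s\|_W:=\sum_\psi W_\psi\|u_\psi\|_1=\sum_\psi W_\psi|\psi|^{-1/2}\|s_\psi\|_1,\qquad W_\psi>0.
\]
The $\ell_1$ norm used in~\cite{source} corresponds to $W_\psi=\sqrt{|\psi|}$.

\section{A Local Sparse Model for HS Volumes}\label{sec:sparse}

\begin{definition}
A support $S=(S_\psi)_\psi$ is admissible if $|S_\psi|\le k|\psi|$ for every atom $\psi$. The class $\Sigma_k$ consists of the vectors with admissible support.
\end{definition}

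This class contains both models of~\cite{source}: all $4k$-sparse vectors, and all volumes whose spectrum at each pixel is $k$-sparse in $\Psi_{\rm 1D}$. Dimension counting shows that it is a natural benchmark.

\begin{proposition}\label{prop:dim}
\emph{(a)} If $\Omega$ has at most $k$ flashes at each pixel and $A_\Omega$ is injective on the vectors supported in $S$, then $S$ is admissible.

\emph{(b)} If $A_\Omega$ is injective on $\Sigma_k$, or just on the $4k$-sparse vectors, then $m\ge k$.

\emph{(c)} In CI-FTI, injectivity on $\Sigma_k$ requires $m\ge k\rho_0$. Some CI-FTI pattern with $m=\lceil k\rho_0\Lambda^6\rceil$ lets the $\ell_1$ norm recover $\Sigma_k$.
\end{proposition}
\begin{proof}
The coefficients $s_\psi$ are seen only by the flashes in the support of $\psi$. This gives (a). It also gives (b), since some block has at most $4m$ flashes. In CI-FTI, the coefficients of the constant atom are seen through a map of rank at most $m$, and $k\rho_0$ of them may be nonzero. For the last claim, light all pixels on a set $\Gamma$ satisfying~\eqref{eq:1d} with $K=k\rho_0$. By~\eqref{eq:Z}, a kernel vector $z$ has $Tu_\psi=0$ on $\Gamma$ for all $\psi$. Thus $\|z_S\|_1\le\|z\|_1/8$ for admissible $S$, which is the usual null space condition.
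\end{proof}

We will prove stable recovery through the robust version of that condition.

\begin{lem}\label{lem:nsp}
Suppose that
\begin{equation}\label{eq:nsp}
\|z_S\|_W\le\tfrac14\|z\|_W+\sqrt M\,\|A_\Omega z\|\qquad\text{for all $z$ and all admissible $S$.}
\end{equation}
Then, for every $s\in\bb C^{NP}$, every solution of~\eqref{eq:prog} with $f=\|\cdot\|_W$ satisfies
\begin{equation}\label{eq:err}
\|s-\hat s\|_W\le4\min_{s'\in\Sigma_k}\|s-s'\|_W+8\sqrt M\,\varepsilon .
\end{equation}
In particular, $f$ recovers $\Sigma_k$.
\end{lem}
\begin{proof}
Let $z=\hat s-s$. Minimality gives $\|z_{S^c}\|_W\le\|z_S\|_W+2\|s_{S^c}\|_W$. Since $\|A_\Omega z\|\le2\varepsilon$, we get $\|z\|_W\le\frac12\|z\|_W+4\sqrt M\varepsilon+2\|s_{S^c}\|_W$ for every admissible $S$.
\end{proof}

\section{SI-FTI with the $\ell_1$ Norm}\label{sec:l1}

\subsection{A Lower Bound for Every Acquisition Strategy}\label{sec:comb}

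Both of our lower bounds use only the finest spectral wavelets $w_t=(\delta_{2t}-\delta_{2t+1})/\sqrt2$, where $t\in\bb Z_n$ and $n:=N/2$. Put $\omega:=e^{2\pi i/n}$ and $\hat v(l):=\sum_tv(t)\omega^{-lt}$. The Fourier coefficient of $\sum_tv(t)w_t$ at $l$ is $\hat v(l)$ times a factor that depends only on $l$. We therefore identify this spectrum with $v$, and read OPD values modulo $n$. Two volumes of this kind have the same measurements whenever their transforms $\hat v$ agree at every flash.

For $K$ dividing $n$, let the comb $c_{K,b}(t)$ equal $\omega^{bt}$ on the multiples of $n/K$, and zero elsewhere. Then
\begin{equation}\label{eq:comb}
\hat c_{K,b}(l)=K\,\one[l\equiv b\bmod K].
\end{equation}

\begin{proposition}\label{prop:l1low}
If the $\ell_1$ norm recovers $\Sigma_k$ from a pattern $\Omega$, then $m\ge k\rho_1/6$.
\end{proposition}
\begin{proof}
Let $q$ be the largest power of four not exceeding $\min\{P,n/k\}$, so that $q\ge\max\{4,\rho_0/4\}$. Put $K=kq$. Some atom $\psi$ of area $q$ has at most $mq$ flashes in its support. For some $b$, at most $m/k$ of them satisfy $l\equiv b\bmod K$. The volume $\chi_\psi\otimes c_{K,b}$ lies in $\Sigma_k$, and its coefficients have $\ell_1$ norm $K\sqrt q$.

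For each distinct pair $(j,l\bmod n)$ among those flashes, form the one-pixel volume $K\chi_\psi(j)\,\delta_j\otimes(\omega^{lt}/n)_t$. By~\eqref{eq:comb}, the sum of these volumes has the same measurements as $\chi_\psi\otimes c_{K,b}$. The Haar coefficients of $\delta_j$ have $\ell_1$ norm $3(1-2^{-L})+2^{-L}<3$, so the sum has $\ell_1$ norm at most $3Km/k$. Recovery forces $3m/k\ge\sqrt q$.
\end{proof}

\begin{remark}\label{rem:signs}
If $\Omega$ is drawn from $p_0$, fix in advance $\psi$ and a class $b$ of $p_0$-mass at most $1/K$. By Markov's inequality, this one volume is recovered with probability at most $6m/(k\rho_1)$. With random signs on the same support, \cite[Thm.~3.8]{ABB} gives recovery once $m\gtrsim k\Lambda^3$.
\end{remark}

\subsection{HS Reconstruction Guarantee}

The upper bounds of our three theorems follow from one inequality. Given a pmf $p$ and $\alpha,\beta>0$, define
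\[
\phi(\nu):=\min\{\alpha\sqrt\nu,\beta\nu\},\qquad\|g\|_\phi:=\int_0^\infty\phi\big(p\{|g|>\lambda\}\big)\,d\lambda .
\]
Since $\phi$ is concave and increasing, this is a Lorentz norm on the functions on ${\rm supp}\,p$~\cite{Lorentz}. Integrating over the level sets of $g$ gives
\begin{equation}\label{eq:pair}
\sum_lp(l)|g(l)\,\xi(l)|\le\|g\|_\phi\qquad\text{if }\|\xi\|_{L_2(p)}\le\alpha\text{ and }\|\xi\|_\infty\le\beta .
\end{equation}
For a coefficient vector $z$, with associated $u_\psi$ and $Z_j$, put
\[
a_\psi:=\|u_\psi\|_1,\qquad e_j:=\Big(\sum_{l:\,(j,l)\in\Omega}|Z_j(l)|^2\Big)^{1/2},
\]
where flashes are counted with multiplicity. By Cauchy--Schwarz, $\sum_je_j\le\sqrt M\|A_\Omega z\|$.

\begin{proposition}\label{prop:key}
Let $p$ be a pmf whose nonzero values are at least $\eta\ge(NP)^{-3}$. Let $1\le h\le(NP)^3$ and $q\ge1$ satisfy $\eta hq\ge\Lambda^5$. Suppose that the $M$ flashes are independent with a common law $\pi$, and that $M\pi(j,l)\ge h\,p(l)$ for all $j,l$. Then, with probability at least $1-(NP)^{-2}$, for all $z$, $\alpha$ and $\beta$,
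\begin{equation}\label{eq:key}
\sum_j\|Z_j\|_\phi\le C\Lambda^6\bigg[\sum_\psi\Big(\alpha\sqrt{\frac{\min\{|\psi|,q\}}h}+\frac\beta h\Big)a_\psi+\Big(\frac\alpha{\sqrt h}+\frac\beta h\Big)\sum_je_j\bigg].
\end{equation}
\end{proposition}

The proof is in App.~\ref{app:key}. We deduce a range of weights that succeed with the density $p_0$.

\begin{proposition}\label{prop:weights}
Let $1\le\rho\le N/k$ and $q=N/(\rho k)$. Suppose that, for all $\psi$,
\begin{equation}\label{eq:W}
\max\Big\{1,\sqrt{\min\{|\psi|,q\}/\rho}\Big\}\le W_\psi\le\min\Big\{\sqrt{|\psi|},\ \rho\max\{1,k|\psi|/N\}\Big\}.
\end{equation}
If $\Omega$ is drawn from $p_0$ with $m\ge\rho k\Lambda^{15}$, then~\eqref{eq:nsp} holds with probability at least $1-(NP)^{-2}$.
\end{proposition}
\begin{proof}
Take $p=p_0$, $\alpha=\sqrt k$ and $\beta=\kappa\rho k$. Let $\sigma_\psi$ be the sign vector of $u_\psi$ restricted to $S_\psi$, and put $\xi_\psi=W_\psi T\sigma_\psi/|\psi|$. Since $|S_\psi|\le\min\{k|\psi|,N\}$, \eqref{eq:T} and the upper bound in~\eqref{eq:W} give $\|\xi_\psi\|_{L_2(p_0)}\le\alpha$ and $\|\xi_\psi\|_\infty\le\beta$. By~\eqref{eq:T}, \eqref{eq:Z} and~\eqref{eq:pair},
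\[
\|z_S\|_W=\sum_\psi\sum_j\chi_\psi(j)\langle Z_j,\xi_\psi\rangle_{L_2(p_0)}\le J\sum_j\|Z_j\|_\phi .
\]
Apply Prop.~\ref{prop:key} with $h=\rho k\Lambda^{15}$ and $\eta=\min p_0\gtrsim1/(N\Lambda)$, so that $\eta hq\gtrsim\Lambda^{14}$. By the lower bound in~\eqref{eq:W}, the right-hand side is at most $C\Lambda^{-1/2}(\|z\|_W+\sum_je_j)$. This gives~\eqref{eq:nsp}, as $N$ is large.
\end{proof}

The results of this section combine as follows.

\begin{thm}[The $\ell_1$ norm]\label{thm:l1}
No pattern with $m<k\rho_1/6$ lets the $\ell_1$ norm recover $\Sigma_k$. If $\Omega$ is drawn from $p_0$ with $m\ge k\rho_1\Lambda^{15}$, then, with probability at least $1-(NP)^{-2}$, the $\ell_1$ norm recovers $\Sigma_k$ and satisfies~\eqref{eq:err}.
\end{thm}
\begin{proof}
By Props.~\ref{prop:l1low} and~\ref{prop:weights} and Lem.~\ref{lem:nsp}, it suffices to check~\eqref{eq:W} for $W_\psi=\sqrt{|\psi|}$ and $\rho=\rho_1$. This is immediate if $|\psi|\le\rho_0$. Otherwise $\rho_0=N/k$, and $\rho_1k|\psi|/N=|\psi|/\sqrt{\rho_0}\ge\sqrt{|\psi|}$.
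\end{proof}

\section{SI-FTI with a Decaying Density}\label{sec:decay}

\subsection{Acquisition Strategy}

We call a pmf $p$ \emph{decaying} if $p(l)\le2/|l|$ for all $l\ne0$. Every pmf that is nonincreasing on both sides of the origin is decaying. This covers $p_0$, the uniform density and all the power laws tested in~\cite{source}. The density $p^{\rm opt}$ of~\cite{source}, proportional to the exact squared local coherences, is also decaying. Indeed, these squares are at most $2/|l|$, and the one at $l=0$ equals $1$.

\subsection{HS Reconstruction Method and Guarantee}

\begin{proposition}\label{prop:low}
There are absolute constants $c,C_0>0$ with the following property. Let $k\ge C_0\log N$, and let $\Omega$ be drawn from a decaying pmf with $m\le c\,k\rho_2/\log N$. With probability at least $1-1/N$, no absolute regularizer recovers $\Sigma_k$.
\end{proposition}

The proof is in App.~\ref{app:low}. The exponents can be understood on a weighted norm, ignoring logarithms. Put $\rho=m/k$, give weight $1$ to blocks, and weight $W$ to atoms of area $q$.

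A comb on a large square is seen by only about $\rho$ flashes, which block atoms can imitate. This forces $W\lesssim\rho$. Conversely, if an OPD value is used only once in a square, an atom of that square can imitate the flash without disturbing any other. Sparse spectra on all the blocks can be imitated in this way, at a cost that benefits from square-root cancellation. This forces $W\gtrsim\sqrt{q/\rho}$. Hence $\rho^3\gtrsim q$. A decaying density rarely repeats a large OPD value in squares of area below $N/m$. So we may take $q\approx\min\{P,N/m\}$, which gives $\rho\gtrsim\rho_2$.

\begin{thm}[Decaying densities]\label{thm:convex}
\emph{(a)} Let $k\ge C_0\log N$, and let $\Omega$ be drawn from any decaying pmf with
\[
m\le\frac{c\,k}{\log N}\,\min\{P^{1/3},(N/k)^{1/4}\}.
\]
With probability at least $1-1/N$, no absolute regularizer recovers $\Sigma_k$, even one that depends on $\Omega$.

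\emph{(b)} Let $W_\psi=\min\{|\psi|^{1/3},\rho_2\}$, and let $\Omega$ be drawn from $p_0$ with $m\ge k\rho_2\Lambda^{15}$. With probability at least $1-(NP)^{-2}$, the norm $\|\cdot\|_W$ recovers $\Sigma_k$ and satisfies~\eqref{eq:err}.
\end{thm}
\begin{proof}
Part (a) is Prop.~\ref{prop:low}. For (b), we check~\eqref{eq:W} with $\rho=\rho_2$. The upper bound and $W_\psi\ge1$ are clear. Let $x=\min\{|\psi|,N/(\rho_2k)\}$. Either $P=\rho_2^3$ or $N/(\rho_2k)=\rho_2^3$, so $x\le\rho_2^3$. Hence $\sqrt{x/\rho_2}\le x^{1/3}\le W_\psi$.
\end{proof}

The failure in (a) is not caused by a lack of information. For $p_0$, the measurements determine all of $\Sigma_k$ as soon as $m\ge k\Lambda^7$ (see Rem.~\ref{rem:inj}).

\section{SI-FTI with a Spiked Density}\label{sec:spiked}

\subsection{Acquisition Strategy}

The lower bound suggests repeating OPD values at every spatial scale. For $i=1,\dots,L$, let $\Gamma_i$ consist of $M_i:=\lceil k4^i\Lambda^6\rceil$ independent draws from $p_0$, and let $p_i$ be its empirical pmf. The \emph{spiked density} is
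\[
p_{\rm sp}:=\frac1L\sum_{i=1}^Lp_i .
\]
It is generated once, and the pattern is then drawn from it. Since $\bb E\,p_{\rm sp}=p_0$, the expected number of flashes at each $(j,l)$ is the same as in~\cite{source} at equal exposure. The number of flashes at each pixel also keeps its binomial law. What changes is that each value in $\Gamma_i$ now recurs inside the squares of area $4^i$.

\subsection{HS Reconstruction Method and Guarantee}

\begin{thm}[Spiked density]\label{thm:spiked}
Let $W_\psi=1$ for all $\psi$, and let $\Omega$ be drawn from $p_{\rm sp}$ with $m\ge k\Lambda^{16}$. With probability at least $1-1/(NP)$ over $p_{\rm sp}$ and $\Omega$, the norm $\|\cdot\|_W$ recovers $\Sigma_k$ and satisfies~\eqref{eq:err}. No pattern and no decoder recover $\Sigma_k$ with $m<k$.
\end{thm}
\begin{proof}
The last claim is Prop.~\ref{prop:dim}(b). Fix $i$, and put $\alpha=\sqrt{k4^{-i}}$ and $\beta=\alpha\sqrt{M_i}\le2k\Lambda^3$. Apply~\eqref{eq:1d} with $K=k4^i$ to each atom of area $4^i$. At most four such atoms meet a pixel, so~\eqref{eq:Z} gives
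\[
\sum_{|\psi|=4^i}\|(u_\psi)_{S_\psi}\|_1\le\frac18\sum_{|\psi|=4^i}a_\psi+8\alpha\sum_j\|Z_j\|_{L_2(p_i)} .
\]
Nonzero masses of $p_i$ are at least $1/M_i$, and $\phi(\nu)=\alpha\sqrt\nu$ for $\nu\ge1/M_i$. Minkowski's inequality, applied to $|g|=\int_0^\infty\one[|g|>\lambda]\,d\lambda$, thus gives $\alpha\|g\|_{L_2(p_i)}\le\|g\|_\phi$.

Conditionally on $\Gamma_1,\dots,\Gamma_L$, apply Prop.~\ref{prop:key} with $p=p_i$, $\eta=1/M_i$, $q=4^i$ and $h=k\Lambda^{15}\le m/L$. Here $\eta hq\ge\Lambda^9/2$. We obtain
\[
8\alpha\sum_j\|Z_j\|_{L_2(p_i)}\le C\Lambda^{-3/2}\Big(\sum_\psi a_\psi+\sum_je_j\Big).
\]
Summing over the $L\le\Lambda$ scales yields~\eqref{eq:nsp}, as $N$ is large. The failure probability is at most $2L(NP)^{-2}\le1/(NP)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

On $\Sigma_k$, the guarantees of~\cite{source} ask for an exposure of order at least $k\rho_0$. Up to logarithms, the unchanged SI-FTI scheme needs exactly $k\rho_1$. The best absolute regularizer lowers this to $k\rho_2$ and, for $k\gtrsim\log N$, no further with any decaying density. A spiked density then reaches the limit $k$.

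These are asymptotic, worst-case statements. We have not optimized the powers of $\Lambda$, which are too large to predict performance at current sensor sizes. The lower bounds do not cover constraints such as positivity, or regularizers that are not absolute, such as total variation and the nuclear norm. It remains open whether a convex regularizer chosen independently of the pattern can avoid the factor $\rho_2$ under the density $p_0$.

\appendix

\section{Proof of Prop.~\ref{prop:key}}\label{app:key}

All OPD values are restricted to ${\rm supp}\,p$. For a set $E$ of pairs, put $\mu(E):=\sum_{(j,l)\in E}p(l)$, and let $\#E$ be the number of flashes in $E$.

\paragraph{(i) Sets with a short description are well sampled.}
A \emph{term} is a function of $(j,l)$ of the form $x\chi_\psi(j)T_{l,t}$ or $x\one[l=l']$, where $x\in(NP)^{-5}\bb Z[i]$ and $|x|\le(NP)^5$. A set has \emph{complexity at most $D$} if it equals
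\begin{equation}\label{eq:E}
E=\{(j,l):\ j\in R\setminus U,\ |Y(j,l)|>1/2\},
\end{equation}
where $R$ is a dyadic square, $U$ is a union of at most $D$ dyadic squares, and $Y$ is a sum of at most $D$ terms. Single pixels count as dyadic squares. For each integer $D\ge1$ there are at most $e^{C\Lambda D}$ such sets, and for $D=0$ the set is empty.

Independence gives $\bb E\,e^{-\#E}\le e^{-h\mu(E)/2}$. By Markov's inequality and a union bound, with probability at least $1-(NP)^{-2}$,
\begin{equation}\label{eq:hit}
h\mu(E)\le2\,\#E+C\Lambda D\qquad\text{for all $D$ and all $E$ of complexity at most $D$.}
\end{equation}
The rest of the proof is deterministic on this event.

\paragraph{(ii) Localization.}
Let $q'$ be the power of four in $[q,4q)$. If $q'\ge P$, let $R$ be the whole image, $\cl A$ the set of all atoms, and $\bar Z=0$. Otherwise, let $R$ be any dyadic square of area $q'$, $\cl A$ the set of atoms supported in $R$, and $\bar Z=|R|^{-1}\sum_{j\in R}Z_j$. In both cases,
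\begin{equation}\label{eq:loc}
Z_j=\bar Z+\sum_{\psi\in\cl A}\chi_\psi(j)Tu_\psi\quad(j\in R),\qquad|R|\,\|\bar Z\|_\phi\le\sum_{j\in R}\|Z_j\|_\phi .
\end{equation}
An \emph{object} $o$ is an atom of $\cl A$ or a pixel of $R$. A pixel $j$ has area $|j|=1$, and we set $a_j:=e_j$. We will prove
\begin{equation}\label{eq:goal}
\sum_{j\in R}\|Z_j\|_\phi\le C\Lambda^6\sum_o\big(\alpha\sqrt{|o|/h}+\beta/h\big)a_o .
\end{equation}
Every $\psi\in\cl A$ has $|\psi|\le4\min\{|\psi|,q\}$, so summing~\eqref{eq:goal} over $R$ gives~\eqref{eq:key}.

Put $a_*=\sum_{\psi\in\cl A}a_\psi+\|\bar Z\|_\infty$, which we may assume positive, and $\lambda_0=a_*(NP)^{-5}$. On $R$ we have $|Z_j|\le\kappa a_*$.

\paragraph{(iii) One level set.}
Fix $\lambda\in[\lambda_0,\kappa a_*]$ and $\nu\in(0,1]$. Put $h'=h/\Lambda^2$ and
\[
t_\psi=\frac{16J\kappa a_\psi}\lambda,\qquad t_j=\frac{4e_j}\lambda,\qquad H_0=\sum_ot_o,\qquad H_1=\sum_o\sqrt{|o|}\,t_o .
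\]
Call $o$ \emph{small} if $t_o\le1$, \emph{heavy} if $t_o>\max\{1,\sqrt{h'\nu|o|}\}$, and \emph{moderate} otherwise. Let $U$ be the union of the supports of the heavy objects. There are at most $H_0$ heavy objects, and
\begin{equation}\label{eq:split}
|U|\le H_1/\sqrt{h'\nu},\qquad\sum_{o\ \rm moderate}t_o^2\le\sqrt{h'\nu}\,H_1 .
\end{equation}

We approximate $Z$ on $R\setminus U$, where the heavy atoms vanish. A small atom has $\|Tu_\psi\|_\infty\le\lambda/(16J)$, and we drop it. For a moderate atom, let $\tilde u_\psi$ be the mean of $\lceil C\Lambda t_\psi^2\rceil$ independent vectors, each equal to $a_\psi\,{\rm sign}(u_\psi(t))\,\delta_t$ with probability $|u_\psi(t)|/a_\psi$. By~\eqref{eq:conc} and a union bound over $l$, some realization satisfies
\[
\|T(u_\psi-\tilde u_\psi)\|_\infty\le\kappa a_\psi/t_\psi=\lambda/(16J),
\]
and we replace $u_\psi$ by it. Finally, we keep only the values of $\bar Z$ of magnitude above $\lambda/8$. There are at most $\bar\nu/\eta$ of them, where $\bar\nu:=p\{|\bar Z|>\lambda/8\}$.

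Divide the resulting function by $\lambda$. Its coefficients have magnitude at most $(NP)^5$. Rounding them toward zero on the grid of (i) adds an error of at most $\sqrt2\kappa(JN+1)(NP)^{-5}\le1/16$. We obtain a sum of terms $Y$ with $|Y(j,l)-Z_j(l)/\lambda|\le1/4$ for $j\in R\setminus U$. By~\eqref{eq:split}, the set~\eqref{eq:E} has complexity at most some
\[
D\le C\Lambda\sqrt{h'\nu}\,H_1+H_0+\bar\nu/\eta .
\]
It contains all pairs with $j\in R\setminus U$ and $|Z_j(l)|>\lambda$, and all its pairs have $|Z_j(l)|>\lambda/4$. A small pixel has no flash with the latter property, and a moderate one has at most $t_j^2$. Hence $\#E\le\sqrt{h'\nu}\,H_1$.

Let $\nu_j=p\{|Z_j|>\lambda\}$, and let $\cl N(\nu)$ count the pixels of $R$ with $\nu_j\ge\nu$. Then $\cl N(\nu)\le\min\{|R|,|U|+\mu(E)/\nu\}$. So~\eqref{eq:hit} and~\eqref{eq:split} give
\begin{equation}\label{eq:count}
\cl N(\nu)\le C\Big(\frac{H_1}{\sqrt{h'\nu}}+\frac{H_0}{h'\nu}\Big)+|R|\min\Big\{1,\frac{\theta\bar\nu}\nu\Big\},\qquad\theta:=C\Lambda^{-3}.
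\end{equation}
For the last term, we used that either $\bar\nu=0$, or $|R|\ge q$ and $\eta h'|R|\ge\Lambda^3$.

\paragraph{(iv) Summation.}
The function $\phi$ increases and $\phi(\nu)/\nu$ does not, so $\phi(\nu)\min\{1,x/\nu\}\le\phi(x)$. Moreover, $\phi(\theta x)\le\sqrt\theta\,\phi(x)$, since $\theta\le1$. Each nonzero $\nu_j$ lies in $[\nu,2\nu)$ for one of the $O(\Lambda)$ powers of two $\nu\in(\eta/2,1]$. Multiplying~\eqref{eq:count} by $\phi(\nu)$ and summing over these values,
\[
\sum_{j\in R}\phi(\nu_j)\le C\Lambda\Big(\frac{\alpha H_1}{\sqrt{h'}}+\frac{\beta H_0}{h'}\Big)+C\Lambda^{-1/2}|R|\,\phi(\bar\nu).
\]
Integrate over $\lambda\in[\lambda_0,\kappa a_*]$. We have $t_o\le C\Lambda^{3/2}a_o/\lambda$ and $\int d\lambda/\lambda\le C\Lambda$, so the first term contributes at most the right-hand side of~\eqref{eq:goal}. Since $\int\phi(\bar\nu)\,d\lambda\le8\|\bar Z\|_\phi$, the second contributes at most $\frac14|R|\|\bar Z\|_\phi$ for large $N$.

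For the levels below $\lambda_0$, use $\phi(1)\le\beta$ and $\eta\,\phi(1)\|\bar Z\|_\infty\le\|\bar Z\|_\phi$. Their contribution is at most
\[
|R|\,\phi(1)\lambda_0\le\frac\beta h\sum_{\psi\in\cl A}a_\psi+\frac14|R|\,\|\bar Z\|_\phi .
\]
By~\eqref{eq:loc}, the two terms in $\bar Z$ total at most half of the left-hand side of~\eqref{eq:goal}. Absorbing them completes the proof. \qed

\begin{remark}\label{rem:inj}
Let $\Omega$ be drawn from $p_0$ with $m\ge h:=k\Lambda^7$, and let $z\in\ker A_\Omega$ be a difference of two elements of $\Sigma_k$. Then $a_\psi^2\le2k\|z_\psi\|^2$. Run (iii) on the whole image with $U=\emptyset$, treating every atom that is not small as moderate. On the event~\eqref{eq:hit}, this gives $h\mu\{|Z|>\lambda\}\le C\Lambda^5k\|z\|^2/\lambda^2$. Integrating, $\|z\|^2\le P\lambda_0^2+C\Lambda^{-1}\|z\|^2$, so $z=0$. Thus $A_\Omega$ is injective on $\Sigma_k$.

This also shows that Thm.~\ref{thm:convex}(a) needs some restriction on a regularizer that depends on $\Omega$. By injectivity and the strict convexity of the Euclidean ball, the gauge of ${\rm conv}\{s\in\Sigma_k:\|A_\Omega s\|=1\}$ recovers $\Sigma_k$.
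\end{remark}

\section{Proof of Prop.~\ref{prop:low}}\label{app:low}

We use the notation of Sec.~\ref{sec:comb}. The constants $C$ below do not depend on $c$ or $C_0$, which are taken sufficiently small and large, respectively. By Prop.~\ref{prop:dim}(b), we may assume $\rho:=m/k\ge1$. Put $\gamma:=\rho\Lambda_\xi$, so that $1\le\gamma\le c\rho_2$ and $\gamma^4k/N\le c^4$.

Let $q_1$ be the smallest power of four at least $\gamma/\sqrt c$, and $q_2$ the largest power of four at most $(\gamma/c)^3$. Then $16\le q_1<q_2\le\min\{P,N/k\}$. Fix a dyadic square $R$ of area $q_2$. A dyadic square in $R$ is \emph{large} if its area is at least $q_1$. Let $\cl Q$ consist of the large squares and the blocks in $R$. The letter $B$ always denotes such a block. For each $Q\in\cl Q$, fix a mean-zero atom on $Q$, and write $\chi_Q$ for its sign function.

\paragraph{(i) A typical pattern.}
Replace $M$ by a Poisson variable of mean $2M$. Except with probability $(2/e)^M\le N^{-2}$, this only adds flashes, and adding flashes preserves recovery. It therefore suffices to treat the new pattern. In it, the pairs $(j,l)$ with $l\in\bb Z_n$ are lit independently. Each is lit with a probability at most $2m\bar p(l)$ that does not depend on $j$, where $\bar p$ is $p$ reduced modulo $n$.

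Put $\zeta(l):=|\sin(\pi l/n)|$. If $l$ is at distance $x>0$ from $n\bb Z$, then $\bar p(l)\le4/x$ and $\zeta(l)\le\pi x/n$. Hence
\begin{equation}\label{eq:pairs}
\sum_{l\in\bb Z_n}\zeta(l)\,(2m\bar p(l))^2\le C\Delta,\qquad\Delta:=m^2/n .
\end{equation}
This is the only place where we use the decay of $p$. Note that $\Delta/k=2\rho^2k/N\le2c^4$ and $q_1\Delta/k\le8c^{7/2}$.

Let $\Omega_B$ be the set of $l$ lit at some pixel of $B$. Say that $l$ is \emph{repeated} in a square if it is lit at two or more of its pixels. For $l\in\Omega_B$, let $Q(B,l)$ be the largest large square that contains $B$ and in which $l$ is not repeated. If there is none, let $Q(B,l)=B$. For $Q\in\cl Q$, let $\cl L_Q$ be the set of $l$ such that $Q(B,l)=Q$ for some $B$. For large $Q$, each $l\in\cl L_Q$ is lit at exactly one pixel $j(Q,l)$ of $Q$. For large $Q$, let also $\cl R_Q$ be the set of $l$ repeated in some block of $Q$.

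We claim that, with probability at least $1-N^{-2}$, all blocks $B$ and large squares $Q$ satisfy
\begin{gather}
|\Omega_B|\le19m,\qquad\sum_{l\in\cl R_Q}\zeta(l)\le\frac{k|Q|}8,\qquad\sum_{l\in\cl L_B}\zeta(l)\le\frac k4,\label{eq:good1}\\
V_Q:=\sum_{l\in\cl L_Q}\zeta(l)^2\le\begin{cases}C(|Q|^2\Delta+\Lambda_\xi),&Q\ne R,\\ Cmq_2,&Q=R.\end{cases}\label{eq:good2}
\end{gather}
Each quantity is a sum over $l$ of independent $[0,1]$-valued variables. The first has mean at most $8m$. For $l$ to belong to $\cl R_Q$, to $\cl L_B$, or to $\cl L_Q$ with $Q\ne R$, it must be lit at both pixels of one of at most $3|Q|/2$, $4q_1$, or $16|Q|^2$ prescribed pairs, respectively. In the last case, these are the pairs in the parent of $Q$. By~\eqref{eq:pairs}, the corresponding means are at most $C|Q|\Delta$, $Cq_1\Delta$ and $C|Q|^2\Delta$. Now apply~\eqref{eq:conc} with $t=3\Lambda_\xi$ to these at most $N$ sums, and use $m\ge k\ge C_0\Lambda_\xi$. The bound on $V_R$ follows from the bound on $|\Omega_B|$. This proves the claim.

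We also need some cancellation. For large $Q$, $B\subset Q$, $b\in\bb Z_k$ and $t\in\bb Z_n$, put
\[
G_{B,Q,b}(t):=\sum_l\chi_B(j(Q,l))\,(1-\omega^{-l})\,\omega^{lt},
\]
where the sum runs over the $l\in\Omega_B$ with $Q(B,l)=Q$ and $l\equiv b\bmod k$. Condition on the number of lit pixels for each block and each $l$. This fixes all the $Q(B,l)$, and leaves the signs $\chi_B(j(Q,l))$ in each sum independent and uniform. Note that $|1-\omega^{-l}|=2\zeta(l)$. Apply~\eqref{eq:conc} to each of the at most $N^4$ tuples $(B,Q,b,t)$. With probability at least $1-N^{-2}$, we get, for all large $Q$ and all $b$,
\begin{equation}\label{eq:good3}
\sum_{B\subset Q}\|G_{B,Q,b}\|_\infty^2\le C\Lambda_\xi V_Q(b),\qquad V_Q(b):=\sum_{l\in\cl L_Q,\ l\equiv b\bmod k}\zeta(l)^2 .
\end{equation}

Fix a pattern satisfying \eqref{eq:good1}--\eqref{eq:good3}, and suppose that an absolute regularizer $f$ recovers $\Sigma_k$. We derive a contradiction.

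\paragraph{(ii) From the regularizer to weights.}
To $v=(v_Q)_{Q\in\cl Q}$, with $v_Q\in\bb C^{\bb Z_n}$, associate the volume $\sum_Q\chi_Q\otimes v_Q$. We write $f(v)$ for the value of $f$ at this volume. This function is again convex and depends only on magnitudes. Call $v$ \emph{null} if $\sum_Q\chi_Q(j)\hat v_Q(l)=0$ at every lit pair $(j,l)$. Null vectors lie in the kernel of the sensing matrix.

Put $K_Q=k|Q|/4\le n/2$ and $D_Q=(n/K_Q)\bb Z_n+\{0,1\}$, so that $|D_Q|=2K_Q\le k|Q|$. Let $\tau=(\tau_Q)$ have independent uniform entries in $\bb Z_n$, and define
\[
\bar f(x):=\bb E_\tau\,f\big((x_Q\one_{D_Q+\tau_Q})_Q\big),\qquad x\in\bb R^{\cl Q}.
\]
This function is finite and convex, hence differentiable at some $x$ with positive entries. Fix such an $x$, and put $g=\nabla\bar f(x)$. Monotonicity gives $g_Q\ge0$ for all $Q$.

Moreover, $g\ne0$. Otherwise $x$ minimizes $\bar f$, so $\bar f(x)\le f(0)$. By Jensen's inequality, $f$ is then at most $f(0)$ at the vector with constant positive entries $x_Q|D_Q|/n$. By monotonicity, $f\le f(0)$ near $0$. But $19m<n$, so some $l$ lies outside $\Omega_B$, and $v_B(t)=\omega^{lt}$ defines a nonzero null vector. This contradicts the recovery of $0$.

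\begin{lem}\label{lem:exch}
Let $\cl I\subset\cl Q$, and let $\beta_Q\ge0$ for $Q\in\cl Q$. Suppose that for every $\tau$ there is a null vector $d-r$ such that $|d_Q|=\one[Q\in\cl I]\,\one_{D_Q+\tau_Q}$ and $\|r_Q\|_\infty\le\beta_Q|D_Q|/n$ for all $Q$. Then $\sum_{Q\in\cl I}g_Q\le\sum_{Q\in\cl Q}\beta_Qg_Q$.
\end{lem}
\begin{proof}
Let $v_Q=x_Qd_Q$ for $Q\in\cl I$, and $v_Q=x_Q\one_{D_Q+\tau_Q}$ otherwise. This volume lies in $\Sigma_k$, so $f(v)\le f(v-\epsilon(d-r))$. For $0<\epsilon<\min_Qx_Q$, put $x'_Q=x_Q-\epsilon\one[Q\in\cl I]+\epsilon\beta_Q$. Independently for each $Q$, let $\tau'_Q$ be a fresh uniform element with probability $\epsilon\beta_Q/x'_Q$, and let $\tau'_Q=\tau_Q$ otherwise. Entrywise,
\[
|v_Q-\epsilon(d_Q-r_Q)|\le(x'_Q-\epsilon\beta_Q)\one_{D_Q+\tau_Q}+\epsilon\beta_Q|D_Q|/n=\bb E\big[x'_Q\one_{D_Q+\tau'_Q}\,\big|\,\tau\big].
\]
Apply monotonicity and Jensen's inequality, then average over $\tau$. Since $\tau'$ has the same law as $\tau$, we get $\bar f(x)\le\bar f(x')$. Divide the difference by $\epsilon$ and let $\epsilon\to0$.
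\end{proof}

We apply the lemma twice, using the differenced combs
\[
d_{Q,b}(t):=c_{K_Q,b}(t-\tau_Q)-c_{K_Q,b}(t-\tau_Q-1).
\]
They satisfy $|d_{Q,b}|=\one_{D_Q+\tau_Q}$ and
\begin{equation}\label{eq:dhat}
\hat d_{Q,b}(l)=K_Q\,\omega^{-l\tau_Q}(1-\omega^{-l})\,\one[l\equiv b\bmod K_Q].
\end{equation}
We specify $r$ through its Fourier coefficients, and those not mentioned are zero. Recall that $n\|r_Q\|_\infty\le\sum_l|\hat r_Q(l)|$.

\paragraph{(iii) Blocks imitate a large square.}
Fix a large $Q$ and $b\in\bb Z_{K_Q}$. Take $\cl I=\{Q\}$ and $d_Q=d_{Q,b}$. For $l\in\cl R_Q$, set $\hat r_Q(l)=\hat d_Q(l)$. For $l\notin\cl R_Q$, each block $B\subset Q$ has at most one pixel $j$ lit at $l$. If it has one, set $\hat r_B(l)=\chi_Q(j)\chi_B(j)\hat d_Q(l)$. Then $d-r$ is null.

Since $|D_B|=2k$, \eqref{eq:dhat} shows that Lem.~\ref{lem:exch} applies with
\[
\beta_Q=\sum_{l\in\cl R_Q,\ l\equiv b}\zeta(l),\qquad\beta_B=\frac{K_Q}k\,\big|\{l\in\Omega_B:l\equiv b\}\big|\quad(B\subset Q),
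\]
where the congruences are modulo $K_Q$ and all other $\beta$'s are zero. Average the resulting inequalities over $b$. By~\eqref{eq:good1}, $\beta_Q$ has mean at most $1/2$, and $\beta_B$ has mean at most $19\rho$. Therefore
\begin{equation}\label{eq:move1}
g_Q\le38\,\rho\sum_{B\subset Q}g_B\qquad\text{for every large }Q.
\end{equation}

\paragraph{(iv) Large squares imitate the blocks.}
Fix $b\in\bb Z_k$. Let $\cl I$ be the set of all blocks, and take $d_B=\sigma_Bd_{B,b}$, with signs $\sigma_B$ to be chosen. For each $B$ and $l\in\Omega_B$, put $Q=Q(B,l)$. If $Q=B$, set $\hat r_B(l)=\hat d_B(l)$. Otherwise, set $\hat r_Q(l)=\chi_Q(j)\chi_B(j)\hat d_B(l)$, where $j=j(Q,l)$.

To see that $d-r$ is null, let $(j,l)$ be lit, with $j\in B$. If a large square $Q\ni j$ has $l\in\cl L_Q$, then $j$ is its only pixel lit at $l$, so $Q=Q(B,l)$. Hence only $Q(B,l)$ contributes to $\sum_Q\chi_Q(j)\hat r_Q(l)$, and it contributes $\chi_B(j)\hat d_B(l)$.

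For a block, \eqref{eq:dhat} allows $\beta_B=\sum_{l\in\cl L_B,\,l\equiv b\bmod k}\zeta(l)$. By~\eqref{eq:good1}, its mean over $b$ is at most $1/4$. For a large $Q$, the function $\chi_Q$ takes a constant value $\chi_Q(B)$ on each block, and
\[
n\,r_Q(t)=k\sum_{B\subset Q}\sigma_B\,\chi_Q(B)\,G_{B,Q,b}(t-\tau_B).
\]
Choose the $\sigma_B$ at random, and use~\eqref{eq:conc}, \eqref{eq:good3} and a union bound over $(Q,t)$. For every $\tau$, some choice gives $n\|r_Q\|_\infty\le Ck\Lambda_\xi\sqrt{V_Q(b)}$ for all large $Q$. We may thus take $\beta_Q=C\Lambda_\xi\sqrt{V_Q(b)}/|Q|$. By concavity, its mean over $b$ is at most $\bar\beta_Q:=C\Lambda_\xi\sqrt{V_Q/k}/|Q|$.

Average the conclusion of Lem.~\ref{lem:exch} over $b$ and insert~\eqref{eq:move1}:
\begin{equation}\label{eq:final}
\frac34\sum_Bg_B\le\sum_{Q\ \rm large}\bar\beta_Qg_Q\le38\sum_Bg_B\cdot\rho\sum_{Q\ {\rm large},\ Q\supset B}\bar\beta_Q .
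\end{equation}
A block lies in at most $\Lambda_\xi$ large squares, one of each area. By~\eqref{eq:good2} and $k\ge\Lambda_\xi$,
\[
\rho\sum_{Q\ {\rm large},\ Q\supset B}\bar\beta_Q\le C\gamma\Big(\Lambda_\xi\sqrt{\frac\Delta k}+\frac1{q_1}+\sqrt{\frac\rho{q_2}}\Big)\le C\big(c^2+c^{1/2}+c^{3/2}\big).
\]
For small $c$, \eqref{eq:final} forces $g_B=0$ for all blocks. Then~\eqref{eq:move1} gives $g=0$, contradicting (ii). The total failure probability in (i) is at most $3N^{-2}\le1/N$. \qed

\end{document}
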